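# Sharp Last-Iterate Gradient Bounds for a Nonmonotone Alternating Direction Algorithm on Convex and Weakly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotone alternating direction algorithm of Li, Yin, Jiang and Zhang is known to drive a Lipschitz partial gradient to zero when the objective is bounded below. We bound this gradient at every iterate when the reduced objective is convex or weakly convex. The search direction is the negative partial gradient, the averaging weights stay away from one, and the steps have a finite but arbitrary cap. For a convex problem with a minimizer, the gradient norm at the $k$-th iterate is $o(1/k)$, which doubles the exponent obtainable from known estimates of function values. For a convex problem that may be unbounded below, the gradients tend to zero if and only if the infimum of the gradient norm is zero. When the cap is long and the Armijo parameter is small, examples show that our bounds, expressed through the sum of the step lengths, are optimal up to an absolute constant. Other examples show that weak convexity alone allows no rate.

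## 1 Introduction

### 1.1 A Class of Two-Block Minimization Problems

This paper is concerned with problems of the form

$$\min_{x,y}\ \phi(x,y), \tag{1}$$

where $\phi:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R$ is smooth in $x$, possibly non-smooth in $y$, and cheap to minimize over $y$. Eliminating $y$ gives the reduced objective

$$\psi(x)=\phi(x,y(x)),\qquad y(x)\in\operatorname*{argmin}_y\phi(x,y). \tag{2}$$

We write $\psi_*=\inf\psi$.

For such problems, Li, Yin, Jiang and Zhang [11] introduced the Nonmonotone Alternating Direction Algorithm (NADA). It alternates exact minimization in $y$ with a nonmonotone line search along $-g_k$, where $g_k=\partial_1\phi(x_k,y_k)$ is the partial gradient in $x$. Their main result [11, Theorem 1] assumes that $\partial_1\phi$ is Lipschitz in $x$, that $y(x)$ is unique and that $\phi$ is bounded below. Its proof also uses averaging weights bounded away from one. The conclusion is

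$$\lim_{k\to\infty}g_k=0,\qquad 0\in\partial_2\phi(x_k,y_k). \tag{3}$$

We ask how fast the limit in (3) is approached. The question concerns the current iterate, which is what a solver returns when its iteration budget runs out. It is harder than bounding $\min_{j\le k}\|g_j\|$. If $L$ is the Lipschitz constant, the line search accepts steps far longer than $2/L$, and after such a step both the objective and the gradient norm may increase.

### 1.2 An Example: The Subproblems of TVAL3

The solver TVAL3 [11] applies NADA to augmented Lagrangian functions for total variation minimization. In the isotropic case, after completing squares and dropping a constant, these read

$$\phi(x,y)=\sum_{i\ge1}\Big(\|y_i\|+\frac\beta2\|D_ix-y_i-a_i\|^2\Big)+\frac\mu2\|Ax-a_0\|^2. \tag{4}$$

Here $D_i$ is the discrete gradient at pixel $i$, $A$ is the measurement matrix, and the vectors $a_i$ collect the data and the multipliers.

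The function (4) is jointly convex, so $\psi$ is convex, and $L=\|\beta\sum_iD_i^TD_i+\mu A^TA\|$. It is also a coercive function of $(y,(D_ix)_i,Ax)$, which ranges over a subspace, so a minimizer exists. Our $o(1/k)$ rate therefore applies to every such subproblem, with no rank condition on $A$.

### 1.3 A Brief Overview of Related Works

Nonmonotone line searches go back to Grippo, Lampariello and Lucidi [8]. The averaged rule used in NADA is due to Zhang and Hager [21], who proved global convergence and, under strong convexity, a linear rate. Grapiglia and Sachs [5, 6] obtained complexity bounds of the same order as for monotone methods. De Marchi [4] removed global Lipschitz continuity in the proximal setting. Qian, Tao, Pan and Qi [15] proved convergence of the iterates under the Kurdyka–Łojasiewicz (KL) property, with rates when it holds with an exponent. Nonmonotone methods for upper-$C^2$ functions, which are minima of smooth functions as in (2), are analyzed in [1, 9].

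For a general convex problem with a minimizer, the usual route to the current gradient is the inequality

$$\|g_k\|^2\le 2L(\psi(x_k)-\psi_*). \tag{5}$$

An $O(1/k)$ estimate of the values then gives $\|g_k\|=O(k^{-1/2})$. The $o(1/k)$ estimate of Lee and Wright [10] for monotone searches gives $o(k^{-1/2})$. The two-phase argument of Nesterov [12] reaches $O(1/k)$, but only for the smallest gradient seen so far. We know of no earlier result that closes this gap for Armijo-type searches, monotone or not, with an arbitrary cap and an arbitrary Armijo parameter.

The gap is absent for steps of at most $2/L$, because the gradient norm of a convex function is then non-increasing. See Barzilai, Shamir and Zamani [2], who also determine the constant steps for which the function values form a convex sequence. Exact rates for constant steps are given in [16], and constant steps on objectives that are unbounded below fall under the theory of nonexpansive maps [14]. Prescribed schedules of long steps give faster rates at selected horizons [7], while [18, 19] limit what nonadaptive methods can guarantee at all horizons. These results do not cover the steps selected by NADA.

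### 1.4 Contributions

Let $\kappa=\max\{1,L\alpha_{\max}\}$, where $\alpha_{\max}$ is the cap on the steps. Let $t_k$ be the sum of the first $k$ steps, which grows linearly in $k$. If $\psi$ is $\sigma$-weakly convex and bounded below, we prove that $\|g_k\|^2$ is at most an absolute constant times

$$\kappa M\Big(\frac1{t_k}+\sigma\Big)(\psi(x_0)-\psi_*),$$

where $M$ is the explicit constant in (9). For long caps and small Armijo parameters, this expression is attained up to an absolute constant (Theorem 2).

For convex $\psi$, we replace boundedness from below by a condition that is necessary and sufficient for (3). We obtain the rate $o(k^{-1/2})$ when $\psi$ is bounded below and $o(1/k)$ when it has a minimizer. Neither rate can be improved. No KL inequality, coercivity or uniqueness of $y(x)$ is needed.

Two restrictions relative to [11] should be noted. First, we impose a lower bound on the curvature of $\psi$. Theorem 3 shows that the hypotheses of [11] alone admit no rate. Second, we treat the direction $-g_k$, with which NADA is stated and implemented, and not the wider class of gradient-related directions allowed in the analysis of [11].

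The proof uses iterates as comparison points in the standard distance inequality. This device comes from last-iterate analyses of subgradient methods [17, 20]. Using both ends of a window of iterations gives an approximate Hermite–Hadamard inequality for the reference values of the line search. The exact inequality is a classical characterization of convexity [13]. We show that the approximate one still bounds the latest rate of decrease by the average rate over any longer window. The passage from summability to little-$o$ rates is standard; see [10].

## 2 Algorithm Description

### 2.1 The Nonmonotone Line Search

A step $\alpha$ is acceptable at iteration $k$ if

$$\phi(x_k-\alpha g_k,y_k)\le C_k-\delta\alpha\|g_k\|^2. \tag{6}$$

As in [21], the reference value $C_k$ is a running average:

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+v_{k+1}}{Q_{k+1}}. \tag{7}$$

The analysis in [11] averages the values $v_{k+1}=\phi(x_{k+1},y_k)$. Another natural choice is $v_{k+1}=\psi(x_{k+1})$. We allow any value between these two.

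### 2.2 Algorithm NADA

We state the method of [11] without a stopping test.

**Algorithm 1** (NADA).

*Fix $0<\delta<1<\rho$, $0\le\eta_{\max}<1$ and $\alpha_{\max}>0$. Given $x_0$, set $y_0=y(x_0)$, $C_0=\psi(x_0)$ and $Q_0=1$.*

**For** $k=0,1,2,\dots$ **Do**

1. *Compute $g_k=\partial_1\phi(x_k,y_k)$.*
2. *Find $\alpha_k\in(0,\alpha_{\max}]$ satisfying (6) such that $\rho\alpha_k$ either exceeds $\alpha_{\max}$ or violates (6).*
3. *Set $x_{k+1}=x_k-\alpha_kg_k$ and $y_{k+1}=y(x_{k+1})$.*
4. *Choose $\eta_k\in[0,\eta_{\max}]$ and $v_{k+1}\in[\psi(x_{k+1}),\phi(x_{k+1},y_k)]$, and apply (7).*

**End Do**

**Remark 1.** In [11], $\alpha_k$ is the largest acceptable point not exceeding $\alpha_{\max}$ on a geometric grid of ratio $\rho$ through a trial step, for example the Barzilai–Borwein step [3]. This is an instance of step 2. We use the requirement on $\rho\alpha_k$ only to bound $\alpha_k$ from below. The results thus hold also for plain backtracking from trial steps in a compact subinterval of $(0,\alpha_{\max}]$, with the lower bound adjusted.

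**Remark 2.** For $\phi(x,y)=\psi(x)+\|y\|^2$, Algorithm 1 is the gradient method with the Zhang–Hager search. If moreover $\eta_{\max}=0$, it is the gradient method with the monotone Armijo search.

## 3 Convergence Results

This section states the upper bounds. Theorem 1 and Corollary 2 are proved in the appendix.

### 3.1 Assumptions and Main Result

**Assumption 1.** *The function $\phi$ is differentiable in $x$, and $\phi(x,\cdot)$ has a minimizer for each $x$. One such minimizer $y(x)$ is fixed.*

**Assumption 2** (Lipschitz Condition). *There is $L>0$ such that $\partial_1\phi(\cdot,y)$ is $L$-Lipschitz for every $y$.*

**Assumption 3** (Curvature Condition). *There is $\sigma\ge0$ such that $\psi+\frac\sigma2\|\cdot\|^2$ is convex.*

Joint convexity of $\phi$ gives $\sigma=0$. Under these assumptions $\psi$ is differentiable and $g_k=\nabla\psi(x_k)$; see Lemma 1.

The choice of $v_{k+1}$ enters through a constant $\Lambda\ge0$ such that

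$$v_{k+1}-\psi(x_{k+1})\le\frac\Lambda2\|x_{k+1}-x_k\|^2\quad\text{for all }k. \tag{8}$$

This is not a further assumption, since $\Lambda=L+\sigma$ always works by Lemma 1. When $v_{k+1}=\psi(x_{k+1})$, as in Remark 2, one may take $\Lambda=0$. Define

$$Q=\frac1{1-\eta_{\max}},\qquad \kappa=\max\{1,L\alpha_{\max}\},\qquad M=\frac{(1+\Lambda\alpha_{\max})Q}{\delta},\qquad h=4M\alpha_{\max}, \tag{9}$$

and

$$\alpha_{\min}=\frac1\rho\min\Big\{\alpha_{\max},\frac{2(1-\delta)}L\Big\},\qquad t_k=\sum_{i<k}\alpha_i,\qquad G_k=\sup_{i\ge k}\|g_i\|.$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 is well defined, $0\in\partial_2\phi(x_k,y_k)$, and $t_k\ge k\alpha_{\min}$. Moreover:*

*(a) If $\psi_*>-\infty$, then for all $0\le j\le k$,*

$$\|g_k\|^2\le50\,\kappa M\Big(\frac1{t_k-t_j+h}+20\sigma\Big)(C_j-\psi_*). \tag{10}$$

*(b) If $\sigma=0$, then for every affine function $\ell\le\psi$ and all $0\le j\le k$,*

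$$\|g_k\|^2\le100\,\kappa M\Big(\|\nabla\ell\|^2+\frac{C_j-\ell(x_j)}{t_k-t_j+h}\Big). \tag{11}$$

*In particular, $g_k\to0$ if and only if $\inf_x\|\nabla\psi(x)\|=0$.*

*(c) If $\sigma=0$ and $\psi_*>-\infty$, then $\sum_kG_k^2<\infty$ and $\|g_k\|=o(k^{-1/2})$.*

*(d) If $\sigma=0$ and $\psi$ has a minimizer $x^*$, then $\sum_kkG_k^2<\infty$ and $\|g_k\|=o(1/k)$. For every $k\ge1$,*

$$\|g_k\|\le\frac{10\sqrt{\kappa M}\,B}{t_k},\qquad\text{where } B^2=\|x_0-x^*\|^2+h(\psi(x_0)-\psi_*). \tag{12}$$

The constants do not depend on the dimension. Part (b) covers objectives that are unbounded below, such as a convex function on $\mathbb R$ that behaves like $-\log x$ as $x\to\infty$.

Part (a) also improves any polynomial rate obtained through (5). If $\sigma=0$ and $C_k-\psi_*=O(k^{-a})$, as under a KL exponent [15], then $j=\lfloor k/2\rfloor$ gives $\|g_k\|=O(k^{-(a+1)/2})$ in place of $O(k^{-a/2})$.

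### 3.2 Two Consequences

The first consequence is a substitute, valid for long steps, for the monotonicity of the gradient norm.

**Corollary 1.** *Let Assumptions 1–3 hold with $\sigma=0$. Then for all $j\le k$,*

$$\|g_k\|^2\le100\,\kappa M\Big(\|g_j\|^2+\frac{C_j-\psi(x_j)}{t_k-t_j+h}\Big). \tag{13}$$

*In particular, $\|g_k\|\le10\sqrt{\kappa M}\,\|g_0\|$. For the monotone search, with $\eta_{\max}=0$ and $v_{k+1}=\psi(x_{k+1})$,*

$$\|g_k\|\le10\sqrt{\kappa/\delta}\ \min_{j\le k}\|g_j\|.$$

*Proof.* In (11), take for $\ell$ the tangent of $\psi$ at $x_j$. We always have $C_0=\psi(x_0)$. In the monotone case $C_j=\psi(x_j)$ for all $j$, and $\Lambda=0$ gives $M=1/\delta$. □

The second consequence is that the asymptotic rate needs convexity only locally.

**Corollary 2.** *Let Assumptions 1 and 2 hold. If $\psi$ is convex on an open ball centered at a cluster point $\bar x$ of $\{x_k\}$, then $x_k\to\bar x$ and $\|g_k\|=o(1/k)$.*

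## 4 Worst-Case Examples

The examples below use steps permitted by step 2. They also arise from the grid rule of [11] for suitable trial steps. We do not claim that the Barzilai–Borwein formula produces these trial steps.

### 4.1 Sharpness of the Constant

**Theorem 2.** *Let $\delta\le1/20$, $\rho\ge4/3$, $\eta_k\equiv\eta_{\max}$, $L\alpha_{\max}\ge8$, $0\le\Lambda\le L/2$ and $0\le\sigma\le1/(M\alpha_{\max})$. For every sufficiently large $k$, there are a function $\phi$ on $\mathbb R^3\times\mathbb R$ that has a minimizer and satisfies Assumptions 1–3, and a run of Algorithm 1 with $v_{i+1}=\phi(x_{i+1},y_i)$ that satisfies (8), such that*

$$\|g_k\|^2\ge\frac{\kappa M}{14400}\Big(\frac1{t_k}+\sigma\Big)(\psi(x_0)-\psi_*)>0. \tag{14}$$

*If $\sigma=0$, the same run satisfies $\|g_k\|^2\ge\frac{\kappa M}{14400}\max\{\|g_0\|^2,\ B^2/t_k^2\}$.*

In this range, the factor $\kappa M$ in (10)–(13) therefore has the right dependence on $L$, $\alpha_{\max}$, $\delta$, $\eta_{\max}$ and $\Lambda$ simultaneously. At $\sigma=1/(M\alpha_{\max})$ we have $\kappa M\sigma=L$. For this and all larger $\sigma$, the elementary bound $\|g_k\|^2\le2L(\psi(x_0)-\psi_*)$ is already optimal up to a constant.

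In the example, the first coordinate descends steadily. Part of this decrease pays for a slowly growing oscillation in the second coordinate. The last few steps transfer the stored amount to a third coordinate of curvature $L$.

*Proof.* Multiplying $\phi$ by $\alpha_{\max}$ and dividing the steps by $\alpha_{\max}$ preserves the iterates and the asserted inequalities. We may thus assume $\alpha_{\max}=1$, so that $\kappa=L\ge8$ and $M=(1+\Lambda)Q/\delta\ge20$.

*The construction.* Put $\varepsilon=2/M\le1/10$ and $\omega=2+\varepsilon$. For all integers $i<k$, including negative ones, let

$$\theta_i=4^{i-k},\qquad q_i=(1+\varepsilon)(1-\theta_i),\qquad\alpha_i=\frac{1+q_i}\omega.$$

Both $q_i$ and $\alpha_i$ decrease with $i$, and $3/4<\alpha_i<1$. In particular $\rho\alpha_i>\alpha_{\max}$. For $i\le k$, let

$$\gamma_i=\Big(1+\frac\sigma2\Big)^{i-k},\qquad w_i=(1+\varepsilon)^{2(i-k)},\qquad p_i=\Big(\frac{Qw_i}{24\delta}\Big)^{1/2}\prod_{l=-\infty}^{i-1}(1-\theta_l).$$

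The product lies in $[2/3,1]$, and $p_{i+1}=q_ip_i$. Since $\sigma/2<\varepsilon$, we have $w_i\le\gamma_i^2$, and $w_i/\gamma_i^2\to0$ as $k\to\infty$ for each fixed $i$. Finally, let

$$r_k=\sqrt{LM/4800},\qquad r_i=\frac{r_{i+1}}{L\alpha_i-1},\qquad z_0=0,\qquad z_{i+1}=z_i+\alpha_i\gamma_i.$$

Define $H:\mathbb R\to\mathbb R$ through its derivative. Set $H'(z_i)=-\gamma_i$ for $0\le i\le k$, and interpolate linearly. Set $H'=-\gamma_0$ to the left of $z_0$, and $H'(z)=z-z_k-1$ to the right of $z_k$. Normalize $\min H=0$. All slopes of $H'$ lie in $[-\sigma,1]$, and

$$\tfrac34\gamma_i^2\le H(z_i)-H(z_{i+1})\le\gamma_{i+1}^2. \tag{15}$$

For $x=(\xi_1,\xi_2,\xi_3)$, take

$$\psi(x)=H(\xi_1)+\frac\omega2\xi_2^2+\frac L2\xi_3^2,\qquad \phi(x,y)=\psi(x)+\frac\Lambda2(\xi_2-y)^2.$$

If $\Lambda=0$, use $\phi=\psi+y^2$ instead. Assumptions 1–3 hold, since $\omega+\Lambda\le L$, and so does (8). The points

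$$x_i=\big(z_i,\ (-1)^ip_i/\omega,\ (-1)^ir_i/L\big),\qquad 0\le i\le k,$$

satisfy $x_{i+1}=x_i-\alpha_ig_i$ and $\|g_i\|^2=\gamma_i^2+p_i^2+r_i^2$. We must verify (6) for $0\le i<k$. After that, the run may continue in any permitted way.

*Decrease of the values.* For $1\le i\le k$,

$$v_i=H(z_i)+S_i+\frac{r_i^2}{2L},\qquad\text{where } S_i=\frac{p_i^2}{2\omega}+\frac\Lambda2\alpha_{i-1}^2p_{i-1}^2.$$

Define $S_0$ by the same formula, and put $v_0=C_0\ge H(z_0)$. The bounds on the product, on $\alpha_{i-1}$ and on $\varepsilon$ give

$$Mw_i/240\le S_i\le Mw_i/48.$$

Monotonicity of $q_i$ and $\alpha_i$ gives $S_{i+1}\le q_{i-1}^2S_i\le(1+3\varepsilon-\theta_i/4)S_i$. Hence

$$S_i-S_{i+1}\ge\frac{M\theta_iw_i}{960}-\frac{w_i}8. \tag{16}$$

Next, $L\alpha_i-1\ge\max\{5,L/2\}$ and $\theta_iw_i\ge5^{i-k}$. It follows that $r_{i+1}^2\le5\theta_iw_ir_k^2$ and $r_i^2\le4r_{i+1}^2/L^2$. Therefore

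$$\frac{r_{i+1}^2}{2L}+\delta\alpha_ir_i^2\le\frac{r_{i+1}^2}L\le\frac{M\theta_iw_i}{960}. \tag{17}$$

By (15)–(17), $v_i-v_{i+1}-\delta\alpha_ir_i^2\ge\frac58\gamma_i^2$ for $1\le i<k$. For $i=0$ we lose at most $S_0$ in addition, and $S_0\le\gamma_0^2/8$ for large $k$. Thus

$$v_i-v_{i+1}-\delta\alpha_ir_i^2\ge\tfrac12\gamma_i^2,\qquad0\le i<k. \tag{18}$$

*Acceptance of the steps.* We claim that

$$C_i-v_{i+1}-\delta\alpha_ir_i^2\ge\tfrac16Q_i\gamma_i^2,\qquad 0\le i<k. \tag{19}$$

For $i=0$ this follows from (18). Suppose that it holds for $i-1$. We have $Q_{i-1}\ge Q_i-1$ and $\gamma_{i-1}^2\ge(1-\sigma)\gamma_i^2\ge(1-1/Q_i)\gamma_i^2$. By (7),

$$C_i-v_i=\Big(1-\frac1{Q_i}\Big)(C_{i-1}-v_i)\ge\frac{Q_i}6\Big(1-\frac1{Q_i}\Big)^3\gamma_i^2\ge\frac{Q_i-3}6\gamma_i^2.$$

Adding (18) proves the claim.

For large $k$ we also have $Qw_i\le2Q_i\gamma_i^2$ for all $0\le i<k$. This is clear when $Q_i\ge Q/2$. Since $Q_i=Q(1-\eta_{\max}^{i+1})$, the other indices form a finite set independent of $k$, and on this set $w_i/\gamma_i^2\to0$. Consequently,

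$$\delta\alpha_i(\gamma_i^2+p_i^2)\le\frac{\gamma_i^2}{20}+\frac{Qw_i}{24}\le\frac{Q_i\gamma_i^2}6.$$

Together with (19), this gives (6).

*The final gradient.* We have $\|g_k\|^2\ge r_k^2=\kappa M/4800$. As $k\to\infty$, both $p_0$ and $r_0$ tend to zero. Summing (15) and using $H(z_k)=1/2$, we obtain for large $k$

$$\psi(x_0)-\psi_*\le\min\{k,1/\sigma\}+2,$$

with $1/0=\infty$. Since $t_k\ge3k/4$ and $\sigma\le1/20$, it follows that $(1/t_k+\sigma)(\psi(x_0)-\psi_*)\le3$ for large $k$. This proves (14). If $\sigma=0$, then $x^*=(t_k+1,0,0)$, and both $\|g_0\|^2$ and $B^2/t_k^2$ tend to one. This proves the last assertion. □

### 4.2 Sharpness of the Rates

The function in Theorem 2 depends on $k$. The next result concerns a single function and a whole run.

**Theorem 3.** *Let $\delta\le1/2$ and $0\le\sigma\le1/\alpha_{\max}$. Let $\gamma_k>0$ satisfy $\gamma_{k+1}\le(1+\sigma\alpha_{\max})\gamma_k$. Then there are a function $\phi$ on $\mathbb R\times\mathbb R$ satisfying Assumptions 1–3 with $L=1/\alpha_{\max}$, and a run of Algorithm 1, with $\|g_k\|=\gamma_k$ for all $k$. The function is bounded below if $\sum\gamma_k^2<\infty$, and has a minimizer if $\sum\gamma_k<\infty$.*

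*Consequently, for any positive sequence $\epsilon_k\to0$, each of the following occurs:*

*(i) $\limsup\sqrt k\,\|g_k\|/\epsilon_k=\infty$, with $\psi$ convex and bounded below;*

*(ii) $\limsup k\|g_k\|/\epsilon_k=\infty$, with $\psi$ convex and having a minimizer;*

*(iii) $\limsup\|g_k\|/\epsilon_k=\infty$, with $\psi$ having a minimizer, for any prescribed $\sigma\in(0,1/\alpha_{\max}]$.*

*Proof.* Put $x_0=0$ and $x_{k+1}=x_k+\alpha_{\max}\gamma_k$. Let $\psi'$ interpolate the values $\psi'(x_k)=-\gamma_k$ linearly, and let it be constant to the left of $0$. If $\lim x_k$ is finite, then $\gamma_k\to0$, and we set $\psi'=0$ from that point on. In this case $\lim x_k$ is a minimizer. The slopes of $\psi'$ lie in $[-\sigma,1/\alpha_{\max}]$, and

$$\tfrac12\alpha_{\max}\gamma_k^2\le\psi(x_k)-\psi(x_{k+1})\le\tfrac32\alpha_{\max}\gamma_k^2.$$

Take $\phi=\psi+y^2$. Since $C_k\ge\psi(x_k)$ by Lemma 1, the left inequality shows that $\alpha_{\max}$ is always acceptable. The right inequality gives boundedness from below when $\sum\gamma_k^2<\infty$.

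Now choose integers $1\le k_1<k_2<\cdots$ with $\epsilon_{k_m}\le4^{-m}$. The sequence $a_k=\sum_{m:\,k_m\ge k}2^{-m}/k_m$ is positive, non-increasing and summable, and $k_ma_{k_m}\ge2^{-m}$. Taking $\gamma_k=\sqrt{a_k}$ gives (i), and $\gamma_k=a_k$ gives (ii). For (iii), take

$$\gamma_k=\sum_m2^{-m}(1+\sigma\alpha_{\max})^{-|k-k_m|}.$$

This sequence is summable, obeys the growth condition, and satisfies $\gamma_{k_m}\ge2^{-m}$. □

## 5 Conclusions

For Lipschitz partial gradients and convex or weakly convex reduced objectives, we have turned the limit in the convergence theorem of [11] into an estimate at every iterate. On convex problems with a minimizer, including the subproblems of TVAL3, the current gradient decays as $o(1/k)$ for every finite cap and every $\eta_{\max}<1$. Long steps and nonmonotonicity enter through the factor $\kappa M$, which is optimal up to an absolute constant in the range of Theorem 2. We have not determined whether the Barzilai–Borwein trial step admits a smaller factor.

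## Appendix: Proofs of Theorem 1 and Corollary 2

Throughout the appendix we write

$$b_k=C_k-\psi(x_k),\qquad\Delta_k=C_k-C_{k+1}.$$

The argument uses three lemmas. The first collects elementary properties of the algorithm, and its first half follows [11, 21].

**Lemma 1.** *Under Assumptions 1 and 2, Algorithm 1 is well defined and*

$$\alpha_k\ge\alpha_{\min},\qquad b_k\ge0,\qquad\delta\alpha_k\|g_k\|^2\le Q\Delta_k. \tag{20}$$

*If Assumption 3 also holds, then $\psi$ is differentiable, $\nabla\psi(x)=\partial_1\phi(x,y(x))$, and*

$$\psi(z)\ge\psi(x)+\nabla\psi(x)^T(z-x)-\frac\sigma2\|z-x\|^2. \tag{21}$$

*In that case (8) holds with $\Lambda=L+\sigma$. For any $\Lambda$ satisfying (8),*

$$b_{k+1}\le M\Delta_k. \tag{22}$$

*Proof.* Assumption 2 gives

$$\phi(x_k-\alpha g_k,y_k)\le\psi(x_k)-\alpha\Big(1-\frac{L\alpha}2\Big)\|g_k\|^2. \tag{23}$$

Suppose $b_k\ge0$, as is true for $k=0$. Then every $\alpha\le2(1-\delta)/L$ is acceptable. Hence backtracking from $\alpha_{\max}$ produces a step as required in step 2, and every such step is at least $\alpha_{\min}$. By (6) and (7),

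$$Q_{k+1}\Delta_k=C_k-v_{k+1}\ge\delta\alpha_k\|g_k\|^2,$$

$$b_{k+1}=(Q_{k+1}-1)\Delta_k+v_{k+1}-\psi(x_{k+1})\ge0.$$

Since $1\le Q_{k+1}\le Q$, (20) follows by induction.

Under Assumption 3, the finite convex function $\psi+\frac\sigma2\|\cdot\|^2$ lies below the differentiable function $\phi(\cdot,y(x))+\frac\sigma2\|\cdot\|^2$ and touches it at $x$. Its only subgradient at $x$ is therefore the gradient of the latter. This gives differentiability, the formula for $\nabla\psi$, and (21).

Comparing (23) at $\alpha=\alpha_k$ with (21) at $(x,z)=(x_k,x_{k+1})$ gives (8) with $\Lambda=L+\sigma$. Finally, (8) and (20) imply

$$b_{k+1}\le\Big(Q-1+\frac{\Lambda\alpha_{\max}Q}{2\delta}\Big)\Delta_k\le M\Delta_k.\qquad\Box$$

We will append an auxiliary step to a run of the algorithm, so it is convenient to isolate the properties that are needed. Consider a finite sequence $(x_i,C_i)$, $j\le i\le N$, with $x_{i+1}=x_i-\alpha_ig_i$ and $g_i=\nabla\psi(x_i)$. Call it *admissible* if $b_i\ge0$ for all $i$ and

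$$0<\alpha_i\le\frac h4,\quad\alpha_i^2\|g_i\|^2\le\frac h2\Delta_i\quad(j\le i<N),\qquad\quad\alpha_ib_i\le\frac h4\Delta_{i-1}\quad(j<i<N). \tag{24}$$

By Lemma 1 and $M\ge Q/\delta\ge1$, every segment of a run is admissible. For an admissible sequence, put

$$T_i=\sum_{l=i}^{N-1}\alpha_l,\qquad s_i=T_i+h,\qquad c_i=C_i-C_N,\qquad I_i=\sum_{l=i}^{N-1}\alpha_lc_l,$$

and let $d_i$ be the diameter of $\{x_i,\dots,x_N\}$. The numbers $c_i$ are nonnegative and non-increasing.

The second lemma contains the approximate Hermite–Hadamard inequality, which is (27).

**Lemma 2.** *Let (21) hold, and consider an admissible sequence. For $j\le m<n\le N$ and every $z$,*

$$\|x_n-z\|^2-\|x_m-z\|^2+2\sum_{l=m}^{n-1}\alpha_l(C_l-\psi(z))\le2\alpha_mb_m+h(C_m-C_n)+\sigma\sum_{l=m}^{n-1}\alpha_l\|x_l-z\|^2. \tag{25}$$

*For $j\le i<N$,*

$$(1-\sigma T_i)\,d_i^2\le2s_ic_i. \tag{26}$$

*If in addition $T_i\ge h/2$ and $\sigma T_i\le1/2$, then*

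$$2I_i\le(1+4\sigma T_i)\,s_ic_i. \tag{27}$$

*Proof.* Expanding the square and applying (21), we get

$$\|x_{l+1}-z\|^2\le\|x_l-z\|^2-2\alpha_l(C_l-b_l-\psi(z))+\sigma\alpha_l\|x_l-z\|^2+\alpha_l^2\|g_l\|^2.$$

Sum this over $m\le l<n$. By (24), each of $\sum_{m\le l<n}\alpha_l^2\|g_l\|^2$ and $2\sum_{m<l<n}\alpha_lb_l$ is at most $\frac h2(C_m-C_n)$. This proves (25).

Let $i\le m<n\le N$ and take $z=x_m$ in (25). Then $C_l-\psi(z)\ge b_m-c_i$. The resulting terms in $b_m$ on the left are at least $2\alpha_mb_m$, so

$$\|x_n-x_m\|^2\le(2T_i+h)c_i+\sigma T_id_i^2.$$

Maximizing over $m$ and $n$ gives (26).

Now take $(m,n)=(i,N)$ and average the two instances of (25) with $z=x_i$ and $z=x_N$. The squared distances on the left cancel, which leaves

$$\sum_{l=i}^{N-1}\alpha_l\big(2C_l-\psi(x_i)-\psi(x_N)\big)\le2\alpha_ib_i+hc_i+\sigma T_id_i^2.$$

The left side equals $2I_i-T_ic_i+T_i(b_i+b_N)$. If $T_i\ge h/2$, then $T_i\ge2\alpha_i$, and hence $2I_i\le s_ic_i+\sigma T_id_i^2$. If also $\sigma T_i\le1/2$, then (26) gives $d_i^2\le4s_ic_i$, and (27) follows. □

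The third lemma compares the decrease over a short final window with the decrease over a long one.

**Lemma 3.** *In the setting of Lemma 2, for $j\le l\le N$,*

$$\frac{c_l}{s_l}\le5\Big(\frac1{s_j}+20\sigma\Big)c_j. \tag{28}$$

*Proof.* We first show that

$$\frac{c_l}{s_l}\le\frac{5c_j}{s_j}\qquad\text{if }\ \sigma s_j\le\frac1{16}. \tag{29}$$

If $s_j<2s_l$, this follows from $c_l\le c_j$. Otherwise, let $m$ be the largest index with $s_m\ge2s_l$. Then $j\le m<l$ and

$$2s_l\le s_m<2s_l+\frac h4\le\frac94s_l.$$

For $j\le i\le m$ we have $T_i\ge2s_l-h\ge h$ and $\sigma T_i\le1/16$, so (27) applies. Define

$$u_i=\frac{s_i}{1+4\sigma s_i},\qquad\tau_i=\frac{\alpha_i}{s_i(1+4\sigma s_{i+1})}.$$

Since $s_{i+1}=s_i-\alpha_i$, we have $u_{i+1}/u_i=1-\tau_i$. Since $T_i\le s_{i+1}$, inequality (27) gives $\alpha_ic_i\ge2\tau_iI_i$. Therefore

$$I_{i+1}=I_i-\alpha_ic_i\le(1-2\tau_i)I_i\le\Big(\frac{u_{i+1}}{u_i}\Big)^2I_i.$$

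Iterate this from $j$ to $m$. Using $u_m\le s_m$, inequality (27) at $j$, and $(5/4)^3<2$, we obtain

$$I_m\le\frac{u_m^2}{u_j^2}I_j\le\frac{(1+4\sigma s_j)^3}2\cdot\frac{s_m^2c_j}{s_j}\le\frac{s_m^2c_j}{s_j}.$$

On the other hand,

$$I_m\ge\sum_{i=m}^{l-1}\alpha_ic_i\ge(s_m-s_l)c_l\ge\tfrac12s_mc_l.$$

Hence $c_l\le2s_mc_j/s_j\le\frac92s_lc_j/s_j$, which proves (29).

It remains to treat the case $\sigma s_j>1/16$. If also $\sigma s_l>1/16$, then $c_l/s_l\le16\sigma c_j$. Otherwise, let $j'\in(j,l]$ be the first index with $\sigma s_{j'}\le1/16$. Then

$$\frac1{16\sigma}<s_{j'-1}\le\frac54s_{j'},$$

so $1/s_{j'}<20\sigma$. Applying (29) to the admissible sequence that starts at $j'$ gives $c_l/s_l\le100\sigma c_{j'}\le100\sigma c_j$. □

We can now prove the main result.

*Proof of Theorem 1.* The relation $0\in\partial_2\phi(x_k,y_k)$ holds because $y_k$ minimizes $\phi(x_k,\cdot)$. The other opening assertions are in Lemma 1.

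Fix $j\le k$. Keep the iterates $x_j,\dots,x_k$, and replace the next step of the algorithm by

$$\hat\alpha=\frac{\alpha_{\max}}\kappa=\min\Big\{\alpha_{\max},\frac1L\Big\},\qquad\hat x=x_k-\hat\alpha g_k,\qquad\hat C=C_k-\frac{\hat\alpha}2\|g_k\|^2.$$

The resulting sequence, with $N=k+1$, is admissible. Indeed:

- inequality (23) and $b_k\ge0$ give $\psi(\hat x)\le\hat C$;
- $\hat\alpha\le h/4$, and so $\hat\alpha^2\|g_k\|^2=2\hat\alpha(C_k-\hat C)\le\frac h2(C_k-\hat C)$;
- if $k>j$, then (22) gives $\hat\alpha b_k\le\frac h4\Delta_{k-1}$.

For this sequence,

$$c_k=\frac{\hat\alpha}2\|g_k\|^2,\qquad s_k\le\frac54h,\qquad s_j\ge t_k-t_j+h,\qquad c_j\le C_j-\psi(\hat x).$$

Since $h/\hat\alpha=4\kappa M$, Lemma 3 with $l=k$ yields

$$\|g_k\|^2\le50\,\kappa M\Big(\frac1{s_j}+20\sigma\Big)c_j. \tag{30}$$

(a) This follows from (30) and $\psi(\hat x)\ge\psi_*$.

(b) Let $\sigma=0$ and $\ell\le\psi$. By (26), $\|\hat x-x_j\|^2\le2s_jc_j$. Hence

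$$c_j\le C_j-\ell(\hat x)\le C_j-\ell(x_j)+\|\nabla\ell\|\sqrt{2s_jc_j}\le C_j-\ell(x_j)+s_j\|\nabla\ell\|^2+\frac{c_j}2.$$

Thus $c_j/s_j\le2\|\nabla\ell\|^2+2(C_j-\ell(x_j))/s_j$. As $C_j\ge\ell(x_j)$, (30) gives (11).

Take $j=0$, let $\ell$ be the tangent of $\psi$ at an arbitrary point, and let $k\to\infty$. Since $t_k\to\infty$,

$$\limsup_{k\to\infty}\|g_k\|\le10\sqrt{\kappa M}\,\inf_x\|\nabla\psi(x)\|.$$

This proves that the stated condition is sufficient for $g_k\to0$. It is necessary because $g_k=\nabla\psi(x_k)$.

(c) From here on all quantities refer to the actual run. Inequality (13), which is a special case of (11), together with (20) and (22), gives for $k\ge1$

$$G_k^2\le100\,\kappa M\Big(\|g_k\|^2+\frac{b_k}h\Big)\le K(\Delta_k+\Delta_{k-1}), \tag{31}$$

where $K$ is independent of $k$. If $\psi_*>-\infty$, then $\sum\Delta_k\le C_0-\psi_*$, so $\sum G_k^2<\infty$. Because $G_k$ is non-increasing,

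$$\frac k2G_k^2\le\sum_{i=\lceil k/2\rceil}^kG_i^2\to0.$$

(d) Apply (25) with $m=0$, $z=x^*$ and $b_0=0$, and let $n\to\infty$. This gives

$$2\sum_{i=0}^\infty\alpha_i(C_i-\psi_*)\le B^2. \tag{32}$$

For $k\ge1$, choose $j$ with $t_j\le t_k/2<t_{j+1}$. Since $C_i$ is non-increasing, (32) gives $C_j-\psi_*\le B^2/(2t_{j+1})\le B^2/t_k$. Inserting this and $t_k-t_j\ge t_k/2$ in (10) proves (12).

By (32) and $\alpha_i\ge\alpha_{\min}$,

$$\sum_{k\ge1}k\Delta_{k-1}=\sum_{i\ge0}\sum_{l\ge i}\Delta_l\le\sum_{i\ge0}(C_i-\psi_*)<\infty.$$

Then (31) gives $\sum kG_k^2<\infty$, and consequently

$$\frac{k^2}4G_k^2\le\sum_{i=\lceil k/2\rceil}^kiG_i^2\to0.\qquad\Box$$

*Proof of Corollary 2.* Let $U$ be the ball. The function $\psi$ is continuous on $U$, and the argument of Lemma 1 gives (21) with $\sigma=0$ for $x,z\in U$.

The sequence $C_k$ is non-increasing and dominates $\psi(x_k)$, which converges along a subsequence. Thus $C_k$ is bounded below, and (20) gives $\sum\|g_k\|^2<\infty$. Passing to the limit in (21) along the subsequence shows that $\bar x$ minimizes $\psi$ on $U$. Hence, whenever $x_k\in U$,

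$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2+\alpha_{\max}^2\|g_k\|^2.$$

Given $r>0$ smaller than the radius of $U$, choose $m$ with

$$\|x_m-\bar x\|^2+\alpha_{\max}^2\sum_{k\ge m}\|g_k\|^2<r^2.$$

By induction, all later iterates lie within $r$ of $\bar x$. Therefore $x_k\to\bar x$.

Since $g_k\to0$, there is $k_0$ such that $x_k$ and $x_k-\hat\alpha g_k$ lie in $U$ for all $k\ge k_0$. For these $k$, (8) and (22) hold with $\Lambda=L$. For windows starting at $j\ge k_0$, the derivation of (13) uses (21) only at pairs of such points. Hence (31) holds for $k>k_0$.

Finally, (25) with $m=k_0$ and $z=\bar x$ gives $\sum_{i\ge k_0}(C_i-\psi(\bar x))<\infty$, a series of nonnegative terms. The last paragraph of the proof of Theorem 1(d), applied to this tail with $\psi(\bar x)$ in place of $\psi_*$, gives $\|g_k\|=o(1/k)$. □
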